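# Heterogeneous Data Can Remove the Error Floor of Label Poisoning Attacks: Tight Bounds for Every Label-Skew Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for distributed learning under label poisoning attacks stop at a non-vanishing error, and the known lower bounds grow with data heterogeneity. Peng, Li, Vlaski and Ling conclude that the $O(\delta^2)$ error of the mean aggregator is order-optimal on heterogeneous data, where $\delta$ is the fraction of poisoned workers. We determine how far this error can be improved for softmax regression on separable data when the heterogeneity is label skew, as in their experiments.

The answer depends on two explicit numbers $\lambda$ and $q$ attached to the data partition. As the number of workers $W$ grows, the minimax error vanishes if and only if $\lambda>0$ and $\delta<q/2$. For small $\delta$, with $J$ samples per worker and $d$ features, the minimax test error of every partition is
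$$\frac{d}{WJ}+\min\Big\{\frac{\delta}{J},\ \frac{d}{WJ\lambda}\Big\}$$
up to a logarithmic factor. The i.i.d. partition has $\lambda=0$, while every Dirichlet partition with $J\ge2$ has $\lambda>0$. So the i.i.d. data have an error floor, and the skewed data do not.

## 1. Introduction

In distributed learning, a server trains a model on data held by many workers. Under label poisoning attacks, some workers have wrong labels, but they keep their features and follow the protocol. Peng et al. (2025) show that the mean aggregator then reaches squared gradient norm $O(\delta^2A^2)$, where $A$ bounds the disturbance of the poisoned gradients. They also prove a lower bound $\Omega(\delta^2\min\{A^2,\xi^2\})$, where $\xi$ bounds the heterogeneity of the regular gradients. For softmax regression with strongly skewed labels they find $A=O(\xi)$, so the two bounds match.

That lower bound is a worst case over all costs with given $A$ and $\xi$, and its instances have no features. It does not say what is possible when the workers share the same classes but hold them in different proportions. In that situation, the fact that two samples sit at the same worker is evidence about their labels. An attacker who changes only labels cannot touch this evidence. We measure how much it is worth, and make the following contributions.

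**C1)** We give a necessary and sufficient condition for the learning error to vanish. Under this condition the error is $O(\log^2W/W^2)$, while the mean aggregator stays at $\Omega(\delta^2)$. If features can be poisoned too, no partition has vanishing error.

**C2)** We prove a finite-sample lower bound on the test error for each partition, and match it up to one logarithmic factor. The constants depend only on the smallest class probability. For Dirichlet partitions and small $\delta$, the rate improves as heterogeneity increases.

**C3)** For Dirichlet partitions, we show that the effect extends to non-separable data and non-convex costs. Given a rough pilot classifier, the mean aggregator applied to surrogate labels has vanishing error.

## 2. Related Works

Non-vanishing errors caused by heterogeneity are known for Byzantine attacks (Karimireddy et al., 2022; Allouah et al., 2023), data poisoning (Farhadkhani et al., 2024) and label poisoning (Peng et al., 2025, 2026). These works describe heterogeneity by a bound on gradient dissimilarity, so more of it can only enlarge the class of instances. Zawad et al. (2021) observe experimentally that heterogeneity can weaken backdoor attacks.

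Learning from untrusted i.i.d. batches is studied by Qiao and Valiant (2018) and Konstantinov et al. (2020). They show that more batches of a fixed size do not remove the error. Our floor for the i.i.d. partition is of this kind. What we add is a description of exactly which partitions have a floor, and the rate for all of them.

The idea that grouped samples reveal their classes is also known. It underlies co-training (Blum and Mitchell, 1998), moment methods for topic models (Anandkumar et al., 2012) and identifiability of grouped mixtures (Vandermeulen and Scott, 2019). Lu et al. (2022) train federated classifiers without labels, using known class proportions. Closest to us, Roberts et al. (2022) identify classes up to renaming from the feature distributions of several domains, under rank and anchor conditions. These works have no adversary. We need neither known proportions nor a rank condition, allow two samples per worker, and prove matching lower bounds. For two balanced classes and $J=2$, our term $d/(WJ\lambda)$ agrees with the classical rate under random label noise (Massart and Nédélec, 2006).

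## 3. Problem Formulation

There are $K\ge2$ classes and $W$ workers. Worker $w$ holds $J$ samples $(a^{(w,j)},b^{(w,j)})\in\mathbb R^d\times[K]$. Write $N=WJ$ and $D=Kd$. For $x=(x_1,\dots,x_K)\in\mathbb R^D$, let
$$\sigma_k(x,a)=\frac{\exp(x_k^\top a)}{\sum_l\exp(x_l^\top a)},\qquad \ell(x;a,b)=-\log\sigma_b(x,a).$$
The classifier $h_x(a)$ returns the class with the strictly largest score. A tie counts as an error.

**Definition 1 (Label-skew partition).** A partition is an exchangeable law $Q$ on $[K]^J$. We write $p_k=Q(b_1=k)$ and assume $p=\min_kp_k>0$. Independently of the others, each worker draws its $J$ labels from $Q$. Given the labels, the features are independent, and a sample of class $k$ has feature law $P_k$.

**Definition 2 (Label poisoning attacks).** Fix $\delta<1/2$. After seeing all the data, the attacker chooses at most $\delta W$ workers and changes their labels arbitrarily. The other $R$ workers form the regular set $\mathcal R$.

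As in Peng et al. (2025), the *learning error* of $x$ is $\|\nabla f(x)\|^2$, where
$$f(x)=\frac1{RJ}\sum_{w\in\mathcal R}\sum_{j=1}^J\ell(x;a^{(w,j)},b^{(w,j)}).$$
The *test error* of a classifier $h$ is $\operatorname{err}(h)=\sum_kp_kP_k(h\ne k)$.

Our algorithm uses the reported labels only to discard candidates. Among the rest, it picks the labeling that best explains which samples share a worker. For a labeling $y\in[K]^N$, let $y_w$ be its restriction to worker $w$, and let $N_k(y)$ be the number of samples it labels $k$.

> **Algorithm 1.** Input: the reported data, $\delta$, and a finite family $\mathcal Q$ of exchangeable laws.
>
> 1. Let $\mathcal Y$ be the set of labelings that some $h_x$ induces on the $N$ features without ties.
> 2. Keep those $y\in\mathcal Y$ that contradict the reported labels at no more than $\delta W$ workers.
> 3. Over these $y$ and over $Q'\in\mathcal Q$, maximize
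> $$\Lambda(y,Q')=\frac{\prod_wQ'(y_w)}{\prod_kN_k(y)!}.$$
> Call the maximizing labeling $\hat y$.
> 4. Output an $\hat x$ inducing $\hat y$, scaled so that every sample gives its label in $\hat y$ softmax probability at least $1-1/N$.

If $Q$ is known up to a renaming of the classes, let $\mathcal Q_{\rm known}$ consist of its at most $K!$ renamings. Otherwise, let $\mathcal Q_{\rm all}$ consist of the exchangeable laws under which each vector of class counts has probability a multiple of $1/W$. Then $|\mathcal Q_{\rm all}|\le(W+1)^{(J+1)^{K-1}}$.

## 4. Error Analysis

We make two assumptions.

**Assumption 1 (Bounded features).** The features are entry-wise non-negative and have norm at most $1$.

**Assumption 2 (Separable clean data).** Some $x$ satisfies $\operatorname{err}(h_x)=0$.

An *instance* consists of a renaming of $Q$ and laws $P_1,\dots,P_K$ satisfying both assumptions. Define
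$$\mathcal G_W=\inf\sup\mathbb E\|\nabla f(\hat x)\|^2,\qquad \mathcal E_W=\inf\sup\mathbb E\operatorname{err}(\hat h).$$
The suprema are over instances and attacks. The infima are over all randomized algorithms that see the reported data, and $\hat h$ may be any classifier. Single-sample gradients already give this access, since $\nabla\ell(0;a,b)=(\mathbf 1/K-e_b)\otimes a$ determines $(a,b)$.

### 4.1 Two Parameters of a Partition

**Definition 3 (Contrast and coverage).** Let $Q_k$ be the law of $(b_2,\dots,b_J)$ given $b_1=k$, and put
$$\lambda_{kl}=\frac12\sum_{c\in[K]^{J-1}}\frac{(Q_k(c)-Q_l(c))^2}{Q_k(c)+Q_l(c)},$$
with $0/0=0$. The *contrast* and the *coverage* of $Q$ are
$$\lambda=\min_{k\ne l}\lambda_{kl},\qquad q=\min_{k\ne l}Q\big(b_j\in\{k,l\}\text{ for some }j\big).$$

The contrast measures how well the other labels at a worker distinguish two classes. The coverage is the smallest expected fraction of workers affected by exchanging the names of two classes.

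**Example: Standard partitions.** The i.i.d. partition has $\lambda=0$. If each worker holds one uniformly random class and $J\ge2$, then $\lambda=1$ and $q=2/K$. In the Dirichlet partition (Hsu et al., 2019), each worker draws class proportions from $\mathrm{Dir}(\beta,\dots,\beta)$ and then draws its labels independently with these proportions.

**Lemma 4.** The Dirichlet partition has
$$\lambda=\frac{J-1}{(2\beta+1)(K\beta+J-1)},\qquad q=1-\prod_{i=0}^{J-1}\frac{(K-2)\beta+i}{K\beta+i}.$$

*Proof.* See Appendix A.

### 4.2 Main Results

With the convention $v/0=\infty$, define
$$\Psi(v)=\frac vN+\min\Big\{\frac\delta J,\ \frac v{N\lambda}\Big\}.$$
Below, $c_1,c_2>0$ depend only on $p$. Note that $K\le1/p$.

**Theorem 5 (Upper bounds).** The following hold uniformly over instances and attacks.

(a) Let $\delta\le p/16$, $N\ge2$ and $W\ge(16/p)\log N$. Algorithm 1 with $\mathcal Q_{\rm known}$ satisfies
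$$\mathbb E\operatorname{err}(h_{\hat x})\le c_1\Psi(d\log N),\qquad \mathbb E\|\nabla f(\hat x)\|^2\le c_1\Psi(d\log N)^2.$$

(b) Fix $Q$, $d$ and $\delta$ with $\lambda>0$ and $\delta<q/2$. As $W\to\infty$, Algorithm 1 with either family satisfies
$$\mathbb E\operatorname{err}(h_{\hat x})=O\Big(\frac{\log W}W\Big),\qquad \mathbb E\|\nabla f(\hat x)\|^2=O\Big(\frac{\log^2W}{W^2}\Big).$$

*Proof.* See Appendix B.

Every term of $\Psi$, and both conditions in (b), are necessary.

**Theorem 6 (Lower bounds).** Let $d\ge K+2$ and $0<\delta<1/2$.

(a) If $\delta\le p/16$ and $N\ge d$, then $\mathcal E_W\ge c_2\Psi(d)$.

(b) Fix $Q$, $d$ and $\delta$. The bounds
$$\liminf_{W\to\infty}\mathcal E_W\ge\frac m8,\qquad \liminf_{W\to\infty}\mathcal G_W\ge\frac{m^2}{64}\tag{1}$$
hold with $m=\min\{p/3,\delta/J\}$ if $\lambda=0$, and with $m=p$ if $\delta\ge q/2$.

(c) If the attacker may also change the features of the poisoned workers, then (1) holds with $m=\min\{p/3,\delta/J\}$ for every $Q$.

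*Proof.* See Appendix C.

Theorems 5(b) and 6(b) together give the exact breakdown point.

**Corollary 7.** Fix $Q$, $d\ge K+2$ and $0<\delta<1/2$. Each of $\mathcal G_W$ and $\mathcal E_W$ tends to $0$ if and only if $\lambda>0$ and $\delta<q/2$.

The mean aggregator does not benefit from the contrast. Let $\tilde f$ be the average of all $W$ reported local costs. The mean aggregator achieves $\frac1T\sum_t\mathbb E\|\nabla\tilde f(x^t)\|^2\to0$, by Theorem 8 of Peng et al. (2025) with every worker treated as regular.

**Proposition 8.** For every $Q$, $d\ge K$ and $0<\delta<1/2$, there are an instance and an attack such that the following holds with probability tending to $1$ as $W\to\infty$. Given the data, any iterates with $\frac1T\sum_t\mathbb E\|\nabla\tilde f(x^t)\|^2\to0$ satisfy
$$\liminf_{T\to\infty}\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|^2\ge\frac{p^2\delta^2}2.$$

*Proof.* See Appendix D.

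| Algorithm | Attack | Partition | Learning error |
|---|---|---|---|
| Mean aggregator | labels | any | $\Theta(\delta^2)$ |
| Best possible | labels and features | any | $\Omega(\delta^2/J^2)$ |
| Best possible | labels | $\lambda=0$, such as i.i.d. | $\Theta(\delta^2/J^2)$ |
| Best possible | labels | $\lambda>0$, such as Dirichlet | $0$ |

*Table 1: Worst-case learning errors as $W\to\infty$, for $0<\delta\le p/16$.*

In Table 1, the step from $\delta^2$ to $\delta^2/J^2$ uses only separability and the grouping of samples into workers. The step to zero needs both clean features and label skew.

Algorithm 1 searches a set of size exponential in $D$. For Dirichlet partitions, a rough classifier lets us avoid both this search and Assumption 2. The method combines the moment identities of Anandkumar et al. (2012) with the loss correction of Natarajan et al. (2013).

**Theorem 9 (Non-separable data).** Let $Q$ be the Dirichlet partition with known $\beta$ and $J\ge3$, and let $P_1,\dots,P_K$ be arbitrary. Let $\ell(\cdot\,;a,k)\ge0$ be any cost with $L$-Lipschitz gradients of norm at most $G$, and put $F(x)=\frac1K\sum_k\mathbb E_{a\sim P_k}\ell(x;a,k)$. Suppose a fixed classifier $h_0$ with $P_k(h_0=k)\ge2/3$ for all $k$ is given. Then Algorithm 2 in Appendix E, which uses the mean aggregator for $T=\lfloor\sqrt{W/2}\rfloor$ iterations, satisfies
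$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|^2=O\Big(\frac{LF(x^0)+G^2}{\sqrt W}\Big)$$
under every label poisoning attack. The constant depends only on $K$ and $\beta$.

*Proof.* See Appendix E.

Such a pilot does not remove the floor when $\lambda=0$, because the two instances used for that case in Theorem 6(b) share one.

**Remark 10.** Our results are consistent with the lower bound of Peng et al. (2025), which concerns a different class of instances. Like theirs, our lower bounds let the poisoned set depend on the data. The finite-sample lower bound is for the test error. For the learning error we prove only the asymptotic lower bounds (1).

## 5. Numerical Examples

Table 2 evaluates the formulas of Section 4.1 for $K=10$. These values are computed, and we report no experiments.

| Partition | $\lambda$ | Error vanishes exactly when |
|---|---|---|
| i.i.d., any $J$ | $0$ | $\delta=0$ |
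| Dirichlet, $\beta=1$, $J=2$ | $1/33$ | $\delta<19/110\approx0.173$ |
| Dirichlet, $\beta=1$, $J=10$ | $3/19$ | $\delta<15/38\approx0.395$ |
| Dirichlet, $\beta=1$, $J=100$ | $33/109$ | $\delta<325/654\approx0.497$ |
| One class per worker, $J\ge2$ | $1$ | $\delta<1/10$ |

*Table 2: Contrast and breakdown point for ten classes.*

Heterogeneity has two opposite effects. It raises the contrast, which makes the classes easier to find. It also lowers the coverage, which makes their names easier to exchange.

## 6. Conclusions

For separable data under label poisoning attacks, contrast and coverage decide whether the learning error vanishes. For small $\delta$, contrast also determines the minimax test error up to a logarithmic factor. It remains open to remove that factor, to find the minimax rate without separability, and to decide which partitions allow optimal rates in polynomial time.

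## Appendix A. Proof of Lemma 4

Let $Q(c)$ be the probability that $(b_2,\dots,b_J)=c$, and let $n_k$ count the entries of $c$ equal to $k$. The Pólya urn rule and Bayes' formula give
$$Q_k(c)=Q(c)\,\frac{K(\beta+n_k)}{K\beta+J-1}.$$
With $n=n_k+n_l$, it follows that
$$\lambda_{kl}=\frac K{2(K\beta+J-1)}\,\mathbb E\,\frac{(n_k-n_l)^2}{2\beta+n}.$$
Given $n$, the count $n_k$ is beta-binomial with parameters $(n,\beta,\beta)$. Hence $\mathbb E[(n_k-n_l)^2\mid n]=n(2\beta+n)/(2\beta+1)$. Substituting $\mathbb En=2(J-1)/K$ gives $\lambda$. The product in the formula for $q$ is the probability that $J$ draws from the urn avoid two given classes. ∎

## Appendix B. Proof of Theorem 5

In this appendix $Q$ is the true label law. Renaming does not change $p$, $\lambda$ or $q$.

Write $\mathrm{BC}(\mu,\nu)=\sum\sqrt{\mu\nu}$, so that $\|\sqrt\mu-\sqrt\nu\|^2=2(1-\mathrm{BC}(\mu,\nu))$. Since $u+v\le(\sqrt u+\sqrt v)^2\le2(u+v)$, we have
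$$1-\mathrm{BC}(Q_k,Q_l)\le\lambda_{kl}\le2\big(1-\mathrm{BC}(Q_k,Q_l)\big).\tag{2}$$

### B.1 An Inequality for One Worker

In the next lemma, $\gamma$ plays the role of the joint law of a true label and a candidate label. The lemma says that a candidate which mixes two true classes can be detected at a rate proportional to $J\lambda$.

**Lemma 11.** Let $\gamma$ be a law on $[K]^2$ with marginals $r$ and $r'$, and let $Q'$ be any law on $[K]^J$. Define two laws on $([K]^2)^J$ by
$$\mu(\mathbf k,\mathbf l)=Q(\mathbf k)\prod_j\frac{\gamma_{k_jl_j}}{r_{k_j}},\qquad \nu(\mathbf k,\mathbf l)=Q'(\mathbf l)\prod_j\frac{\gamma_{k_jl_j}}{r'_{l_j}},$$
where a conditional law given an event of probability zero is chosen arbitrarily. Suppose that $\gamma_{kl},\gamma_{k'l}\ge t$ for some $l$ and $k\ne k'$, where $0<t\le\min_ir_i/(2J)$. Then
$$1-\mathrm{BC}(\mu,\nu)\ge pJt\lambda/16.$$

*Proof.* Independently color each position of type $(k,l)$ red with probability $t/\gamma_{kl}$, and each position of type $(k',l)$ blue with probability $t/\gamma_{k'l}$. For $c\in[K]^{J-1}$, let $\mu_{\rm red}(c)$ be the probability under $\mu$ that exactly one position is colored, that it is red, and that deleting it from $\mathbf k$ leaves $c$. Define $\mu_{\rm blue}$, $\nu_{\rm red}$ and $\nu_{\rm blue}$ in the same way.

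Under $\nu$, the positions are independent given $\mathbf l$. Each is red with probability $\mathbf 1\{l_j=l\}\,t/r'_l$, and blue with the same probability. Hence $\nu_{\rm red}=\nu_{\rm blue}$.

Under $\mu$, the positions are independent given $\mathbf k$. A position of class $k$ is red with probability $t/r_k$, and one of class $k'$ is blue with probability $t/r_{k'}$. By exchangeability,
$$\mu_{\rm red}(c)=Jt\,\frac{p_k}{r_k}Q_k(c)\,\omega(c),\qquad \mu_{\rm blue}(c)=Jt\,\frac{p_{k'}}{r_{k'}}Q_{k'}(c)\,\omega(c).$$
Here $\omega(c)\ge(1-\frac1{2J})^{J-1}\ge\frac12$ is the probability that no position of $c$ is colored.

The data processing inequality for the Hellinger distance now gives
$$\begin{aligned}
\|\sqrt\mu-\sqrt\nu\|^2
&\ge\|\sqrt{\mu_{\rm red}}-\sqrt{\nu_{\rm red}}\|^2+\|\sqrt{\mu_{\rm blue}}-\sqrt{\nu_{\rm blue}}\|^2\\
&\ge\tfrac12\|\sqrt{\mu_{\rm red}}-\sqrt{\mu_{\rm blue}}\|^2\\
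&\ge\frac{Jt}4\cdot\frac{p_k}{r_k}\,\min_{\alpha\in\mathbb R}\|\sqrt{Q_k}-\alpha\sqrt{Q_{k'}}\|^2.
\end{aligned}$$
The minimum equals $1-\mathrm{BC}(Q_k,Q_{k'})^2$, which is at least $\lambda/2$ by (2). Finally, $p_k/r_k\ge p$. ∎

### B.2 What the Features Reveal

Let $b$ be the true labeling and $N_k=N_k(b)$. Let $\mathcal A$ be the event that $N_k\ge pN/2$ for all $k$. The Chernoff bound over workers gives
$$\Pr(\mathcal A^c)\le Ke^{-pW/8}.\tag{3}$$
Every labeling in $\mathcal Y$ occurs on an open cell of the arrangement of the hyperplanes $(x_k-x_l)^\top a^{(w,j)}=0$ in $\mathbb R^D$. An arrangement of $n$ hyperplanes has at most $(n+1)^D$ cells, so $|\mathcal Y|\le(NK^2)^D$.

List the $N$ clean samples in uniformly random order, and call the list $S$. Let $\tau$ be the bijection sending each position $(w,j)$ to its place in the list. We regard labelings as labelings of the list. Then $b$, $\mathcal Y$ and $\mathcal A$ are functions of $S$, while $\Lambda$ also depends on $\tau$.

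Given the labels in the list, the law of its features does not depend on $\tau$. Thus $\Pr(\tau\mid S)$ is proportional to $\prod_wQ(b_w)$. Each label array with totals $(N_k)$ arises from $\prod_kN_k!$ bijections, so
$$\Pr(\tau\mid S)=\Lambda(b,Q)/Z,\tag{4}$$
where $Z$ is the unconditional probability of the observed totals. The expectation $\mathbb E[1/Z]$ is the number of possible totals, which is at most $(N+1)^K$.

Put
$$\Gamma=\log\big(|\mathcal Q|\,(NK^2)^D(N+1)^{K^2+K+2}\big),\qquad s=\frac{16\Gamma}{p\lambda}.$$

**Lemma 12.** Suppose $s\le pW/(4K)$. On $\mathcal A$, outside an event of probability at most $N^{-2}$, there is a permutation $\phi$ of $[K]$ such that $\hat y$ differs from $\phi(b)$ on fewer than $Ks$ samples of each class.

*Proof.* For $y\in\mathcal Y$, let $n_{kl}$ count the samples of true class $k$ that $y$ labels $l$. Call $y$ *mixed* if $n_{kl},n_{k'l}\ge s$ for some $l$ and $k\ne k'$.

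Fix $S\in\mathcal A$, a mixed $y$, and $Q'\in\mathcal Q$. By (4),
$$\Pr\big(\Lambda(y,Q')\ge\Lambda(b,Q)\mid S\big)\le\frac1Z\sum_\tau\sqrt{\Lambda(b,Q)\Lambda(y,Q')}.$$
Each array $(\mathbf k_w,\mathbf l_w)_{w\le W}$ with cell totals $(n_{kl})$ arises from $\prod_{k,l}n_{kl}!$ bijections. The sum over $\tau$ therefore equals the sum, over these arrays, of
$$\Big(\prod_wQ(\mathbf k_w)\cdot\frac{\prod n_{kl}!}{\prod_kN_k!}\Big)^{1/2}\Big(\prod_wQ'(\mathbf l_w)\cdot\frac{\prod n_{kl}!}{\prod_lN_l(y)!}\Big)^{1/2}.$$
For $K$ counts $n_i$ with sum $n$, the type-class bound (Cover and Thomas, 2006, Theorem 11.1.3) states that
$$\frac{\prod_in_i!}{n!}\le(n+1)^K\prod_i(n_i/n)^{n_i}.$$
Apply it to each row and each column of $(n_{kl})$. With $\gamma_{kl}=n_{kl}/N$ and $\mu,\nu$ as in Lemma 11, the sum is at most $(N+1)^{K^2}\mathrm{BC}(\mu,\nu)^W$.

On $\mathcal A$, Lemma 11 applies with $t=s/N$. It gives $\mathrm{BC}(\mu,\nu)^W\le e^{-ps\lambda/16}=e^{-\Gamma}$. Take a union bound over $y$ and $Q'$, and average over $S$. The probability that $\mathcal A$ holds and some mixed labeling scores at least $\Lambda(b,Q)$ is at most $N^{-2}$.

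The labeling $b$ survives step 2 under every attack. Moreover, $\max_{Q'\in\mathcal Q}\Lambda(b,Q')\ge\Lambda(b,Q)$. For $\mathcal Q_{\rm all}$ this holds because the empirical law of the count vectors maximizes the likelihood. So $\hat y$ is not mixed outside the event above.

Since $N_k\ge Ks$, each class $k$ has a label $\phi(k)$ with $n_{k\phi(k)}\ge s$. As $\hat y$ is not mixed, $\phi$ is injective, and hence a permutation. For the same reason, $n_{kl}<s$ whenever $l\ne\phi(k)$. ∎

### B.3 What the Labels Reveal

Both $b$ and $\hat y$ survive step 2. Therefore
$$\hat y\text{ and }b\text{ differ at no more than }2\delta W\text{ workers.}\tag{5}$$
Let $n_{\rm err}$ be the number of samples on which they differ.

**Lemma 13.** Let $\delta\le p/16$ and $u=\lceil4\delta W+\log_2(KN^2(NK^2)^D)\rceil$. On $\mathcal A$, outside an event of probability at most $N^{-2}$, we have $n_{\rm err}<Ku$.

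*Proof.* Condition on $S\in\mathcal A$ and on the true label of every position. The samples of class $k$ are then assigned uniformly to the positions of class $k$. Suppose $y\in\mathcal Y$ errs on at least $u$ samples of class $k$. Fix $u$ of them and reveal their positions one at a time.

Call a step a *repeat* if at most $2\delta W$ workers have been hit so far and the new position belongs to one of them. After $i$ steps, a repeat has conditional probability at most
$$\frac{(2\delta N-i)_+}{N_k-i}\le\frac{2\delta N}{N_k}\le\frac14.$$
If all $u$ samples lie at no more than $2\delta W$ workers, then at least $u-2\delta W$ steps are repeats. This has probability at most $2^u4^{-(u-2\delta W)}=2^{4\delta W-u}$. A union bound over $k$ and $y$, together with (5), finishes the proof. ∎

### B.4 Completion of the Proof

We first convert $n_{\rm err}$ into the two errors. We have $\|\nabla\ell(x;a,b)\|\le\sqrt2\,(1-\sigma_b(x,a))$ and $RJ\ge N/2$. Step 4 therefore gives
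$$\|\nabla f(\hat x)\|\le2\sqrt2\,(n_{\rm err}+1)/N.\tag{6}$$

For the test error we use the relative deviation inequality (Anthony and Shawe-Taylor, 1993). For $n$ i.i.d. points and a class of sets with growth function $\Delta$, with probability at least $1-4\Delta(2n)e^{-n\epsilon^2/4}$ every set satisfies $P-P_n\le\epsilon\sqrt P$. This implies $P\le2P_n+\epsilon^2$.

Given the labels, the features of class $k$ are i.i.d. The set $\{h_x=k\}$ is an intersection of $K-1$ homogeneous halfspaces, so the sets $\{h_x\ne k\}$ have $\Delta(n)\le(n+1)^D$. Take $\epsilon^2=4\log(4N^2(2N+1)^D)/N_k$ for each $k$. On $\mathcal A$, outside an event of probability at most $K/N^2$,
$$\operatorname{err}(h_{\hat x})=O\big((n_{\rm err}+d\log N)/N\big).\tag{7}$$
Both errors are always at most $2$, so events of probability $O(N^{-2})$ can be ignored below.

*Part (a).* Here $\Gamma=O(d\log N)$, and (3) is at most $K/N^2$. Lemma 13 gives $n_{\rm err}=O(\delta W+\Gamma)$.

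If $s>pW/(4K)$, then $\delta W=O(\Gamma/\lambda)$. Otherwise Lemma 12 applies. If $\phi$ moved a class $k$, we would have $n_{\rm err}\ge N_k-Ks\ge pN/4$. But (5) gives $n_{\rm err}\le2\delta N\le pN/8$. So $\phi$ is the identity and $n_{\rm err}<K^2s$.

In both cases $n_{\rm err}=O(\Gamma+\min\{\delta W,\Gamma/\lambda\})$. Now apply (6) and (7).

*Part (b).* Here $s=O(\log W)$ for either family, so Lemma 12 applies for large $W$. By Hoeffding's inequality, with probability $1-e^{-\Omega(W)}$, each pair of classes is met by at least $(q/2+\delta)W$ workers.

If $\phi$ is not the identity, it moves at least two classes. Then $\hat y$ and $b$ differ at no fewer than $(q/2+\delta)W-K^2s$ workers. This contradicts (5) for large $W$. Hence $n_{\rm err}<K^2s=O(\log W)$, and (6) and (7) apply. ∎

## Appendix C. Proof of Theorem 6

### C.1 The Instances

Number the classes so that $\lambda=\lambda_{12}$. Let $1\le n\le(d-K)/2$ and $nm\le p/3$. Choose distinct standard basis vectors $e_1,\dots,e_K$ and $z_1^\pm,\dots,z_n^\pm$. For $\theta\in\{+,-\}^n$, define an instance as follows.

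- $P_1$ puts mass $m/p_1$ on each $z_i^{\theta_i}$, and the rest on $e_1$.
- $P_2$ puts mass $m/p_2$ on each $z_i^{-\theta_i}$, and the rest on $e_2$.
- For $k\ge3$, $P_k$ is the point mass at $e_k$.

Both assumptions hold, with $x_k$ the sum of the basis vectors of class $k$. Let $h_\theta$ be the true classifier. The marginal $P=\sum_kp_kP_k$ gives mass $m$ to each $z_i^\pm$ and does not depend on $\theta$.

**Lemma 14.** Let $\mu_\theta$ be the law of the features of one worker. If $\theta$ and $\theta'$ differ in one coordinate, then $1-\mathrm{BC}(\mu_\theta,\mu_{\theta'})\le2Jm\lambda$.

*Proof.* Equip $[K]^J$ with the product weights $\prod_jp_{k_j}$. Then $g(\mathbf k)=(Q(\mathbf k)/\prod_jp_{k_j})^{1/2}$ is a unit vector, and
$$\mu_\theta(a_1,\dots,a_J)=g\big(h_\theta(a_1),\dots,h_\theta(a_J)\big)^2\prod_jP(a_j).$$
Under $P$, the pair $(h_\theta,h_{\theta'})$ equals $(1,2)$ and $(2,1)$ with probability $m$ each. Otherwise its entries agree. The corresponding Markov operator $V$ is self-adjoint, with eigenvalues $1$ and $1-m/p_1-m/p_2\ge0$.

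Let $V_j$ be $V$ acting on coordinate $j$. These operators commute and have spectra in $[0,1]$, so $I-\prod_jV_j\preceq\sum_j(I-V_j)$. Using exchangeability,
$$1-\mathrm{BC}(\mu_\theta,\mu_{\theta'})=\Big\langle g,\Big(I-\prod_jV_j\Big)g\Big\rangle\le J\langle g,(I-V_1)g\rangle=Jm\|\sqrt{Q_1}-\sqrt{Q_2}\|^2.$$
The claim follows from (2). ∎

### C.2 Part (a)

We use Assouad's method (see Tsybakov, 2009). Take $n=\lfloor(d-K)/2\rfloor\ge d/(K+3)$.

Suppose that the laws of the reported data are within total variation distance $1/2$ whenever $\theta$ and $\theta'$ differ only in one coordinate $i$. The errors of any classifier on $\{z_i^+,z_i^-\}$ under these two instances add up to at least $2m$. So the two expected errors on this set add up to at least $m$. Averaging over $\theta$ and summing over $i$ gives $\mathcal E_W\ge nm/2$. We apply this twice.

First, take $m=p/(4N)$ and no attack. Couple the two instances by keeping the labels and exchanging $z_i^+$ with $z_i^-$. The data differ with probability at most $2mN\le1/2$. Thus $\mathcal E_W\ge np/(8N)$.

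Second, take
$$m=\min\Big\{\frac\delta{16nJ},\ \frac1{64N\lambda}\Big\}.$$
If at most $\delta W$ workers hold any of the vectors $z_i^\pm$, the attacker poisons them and reports all these vectors as class $1$. Otherwise it does nothing. The expected number of such workers is at most $2nmN\le\delta W/8$. So with probability at least $7/8$, the reported data are a function of the features that does not depend on $\theta$.

By Lemma 14, the laws of all $N$ features satisfy $1-\mathrm{BC}\le2Nm\lambda$. Their total variation distance is at most $\sqrt{2(1-\mathrm{BC})}\le1/4$. The reported data are therefore within $1/4+1/8+1/8$, and
$$\mathcal E_W\ge\min\Big\{\frac\delta{32J},\ \frac n{128N\lambda}\Big\}.$$
The two bounds together give (a). ∎

### C.3 Parts (b) and (c)

**Lemma 15.** Consider two instances supported on standard basis vectors. Suppose a vector $z$ has marginal mass $m$ in both, with class $k$ in the first and class $l\ne k$ in the second. Suppose the data of one worker can be coupled so that the features always agree and the label vectors agree with probability at least $1-2\delta$. Then (1) holds. If the attacker may change features, it suffices that the coupled data agree with probability at least $1-2\delta$.

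*Proof.* Couple the workers independently and split them into two halves by index. Let $\mathcal B$ be the event that each half has at most $\delta W$ workers whose two versions differ. By the central limit theorem and independence, $\Pr(\mathcal B)\ge1/4-o(1)$.

In either instance, the attacker samples the other version of the data from the coupling. On $\mathcal B$, it makes the first half report the first version and the second half report the second version. This requires poisoning at most $\delta W$ workers, all in one half. The reported data then agree in the two instances, so the outputs can be coupled to agree. The two test errors add up to at least $m$, which gives the first bound in (1).

With probability $1-o(1)$, the untouched half contains $(m/2-o(1))N$ copies of $z$. All other features are orthogonal to $z$. In the first instance, the entry of $\nabla f(\hat x)$ in block $k$ and direction $z$ thus has absolute value at least $(m/2-o(1))(1-\sigma_k(\hat x,z))$. The same holds in the second instance with $l$ in place of $k$.

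Since $\sigma_k+\sigma_l\le1$, we have $(1-\sigma_k)^2+(1-\sigma_l)^2\ge1/2$. So the two learning errors add up to at least $m^2/8-o(1)$ with probability at least $1/4-o(1)$. This gives the second bound. ∎

If $\lambda=0$, take the two instances of C.1 with $n=1$ and $m=\min\{p/3,\delta/J\}$. By Lemma 14 their feature laws are equal, so we can couple the features to agree. The labels differ only if the worker holds $z_1^\pm$, which has probability at most $2mJ\le2\delta$.

For (c), take the same two instances for any $Q$. Keep the labels and exchange $z_1^+$ with $z_1^-$. The data again differ with probability at most $2\delta$.

If $\delta\ge q/2$, let the pair $k,l$ attain $q$. In the first instance, every sample of class $i$ has feature $e_i$. In the second, keep the features and exchange the names $k$ and $l$. The labels differ with probability $q\le2\delta$, and $z=e_k$ has mass at least $p$.

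Lemma 15 applies in all three cases. ∎

## Appendix D. Proof of Proposition 8

Let every sample of class $k$ have feature $e_k$. The first $\lfloor\delta W\rfloor$ workers report class $1$ as class $2$. Let $N_1$ be the number of samples of class $1$, of which $N'$ are flipped. With $\sigma=\sigma_2(x,e_1)$, the entries of $\nabla\tilde f$ and $\nabla f$ in block $2$ and direction $e_1$ are, respectively,
$$\frac{N_1\sigma-N'}N\qquad\text{and}\qquad\frac{N_1-N'}{RJ}\,\sigma.$$
The hypothesis forces $\sigma\to N'/N_1$ in time-averaged mean square. Hence the limit inferior is at least
$$\Big(\frac{N_1-N'}{RJ}\cdot\frac{N'}{N_1}\Big)^2.$$
As $W\to\infty$, this converges in probability to $p_1^2\delta^2$. ∎

## Appendix E. Proof of Theorem 9

Let $\mathcal M$ be the compact set of row-stochastic $K\times K$ matrices with diagonal entries at least $2/3$. By diagonal dominance, their inverses have $\infty$-norm at most $3$. The confusion matrix $M_{kl}=P_k(h_0=l)$ lies in $\mathcal M$. The law of the predictions of $h_0$ on three samples of one worker depends only on $M$. Call it $\Pi(M)$.

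> **Algorithm 2.**
>
> 1. Each of $\lfloor W/2\rfloor$ workers sends the predictions of $h_0$ on its first three samples. The server picks $\hat M\in\mathcal M$ with $\Pi(\hat M)$ closest to their empirical law in Euclidean norm.
> 2. At iteration $t$, each of $T$ unused workers computes
> $$\hat v=(K\beta+1)\hat M^{-\top}e_{h_0(a^{(w,2)})}-\beta\mathbf 1$$
> and sends $\sum_k\hat v_k\nabla\ell(x^t;a^{(w,1)},k)$.
> 3. The server takes the mean $g^t$ of these messages and sets $x^{t+1}=x^t-g^t/L$.

No label is read, so the attack has no effect.

**Estimation of $M$.** Let $S_r(M)$ be the sum of the $r$-th tensor powers of the rows of $M$. The Dirichlet probabilities of two and three labels are proportional, respectively, to
$$\beta^2+\beta\,\mathbf 1\{k_1=k_2\}\qquad\text{and}\qquad\beta^3+\beta^2\sum_{i<j}\mathbf 1\{k_i=k_j\}+2\beta\,\mathbf 1\{k_1=k_2=k_3\}.$$
The one-sample marginal of $\Pi(M)$ is $S_1/K$. Solving successively, $S_2$ and $S_3$ are fixed polynomials in $\Pi(M)$.

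The map $(S_2,S_3)$ is injective on $\mathcal M$. Indeed, $S_r(UM)=(M^\top)^{\otimes r}S_r(U)$. If $UM$ and $M$ have the same image, then $U^\top U=I$ and $\sum_kU_{kl}^3=1$ for every $l$. So $U$ is a permutation matrix, and the diagonal condition forces $U=I$.

The differential of this map is also injective. At $U=I+E$, the first-order change of $S_2(U)$ is $E+E^\top$. That of the $(k,k,l)$ entry of $S_3(U)$ is $E_{kl}$ for $k\ne l$.

A smooth map that is injective on a compact set, with injective differential there, has a Lipschitz inverse on the image of that set. Hence $\|\hat M-M\|=O(\|\Pi(\hat M)-\Pi(M)\|)$. The last norm is at most twice the error of the empirical law, so $\mathbb E\|\hat M-M\|^2=O(1/W)$.

**Optimization.** Let $v$ be $\hat v$ with $M$ in place of $\hat M$. Given the first sample $(a,b)$ of a worker, its second label has law $(e_b+\beta\mathbf 1)/(K\beta+1)$. Hence $\mathbb E[v\mid a,b]=e_b$, and the message formed with $v$ is an unbiased estimate of $\nabla F(x^t)$.

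Given the past, the actual messages are independent, have norm $O(G)$, and have bias $O(G\|\hat M-M\|)$. Thus $\mathbb E\|g^t-\nabla F(x^t)\|^2=O(G^2/T)$. Smoothness gives
$$F(x^{t+1})\le F(x^t)-\frac1{2L}\|\nabla F(x^t)\|^2+\frac1{2L}\|g^t-\nabla F(x^t)\|^2.$$
Sum over $t$, take expectations, and use $F\ge0$. ∎

## References

- Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.
- A. Anandkumar, D. Foster, D. Hsu, S. Kakade and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. NeurIPS, 2012.
- M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.
- A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. COLT, 1998.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
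- S. Farhadkhani, R. Guerraoui, N. Gupta and R. Pinot. On the relevance of Byzantine robust optimization against data poisoning. arXiv:2405.00491, 2024.
- T.-M. H. Hsu, H. Qi and M. Brown. Measuring the effects of non-identical data distribution for federated visual classification. arXiv:1909.06335, 2019.
- S. P. Karimireddy, L. He and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
- N. Konstantinov, E. Frantar, D. Alistarh and C. Lampert. On the sample complexity of adversarial multi-source PAC learning. ICML, 2020.
- N. Lu, Z. Wang, X. Li, G. Niu, Q. Dou and M. Sugiyama. Federated learning from only unlabeled data with class-conditional-sharing clients. ICLR, 2022.
- P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
- N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. NeurIPS, 2013.
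- J. Peng, W. Li, S. Vlaski and Q. Ling. Mean aggregator is more robust than robust aggregators under label poisoning attacks on distributed heterogeneous data. *Journal of Machine Learning Research*, 2025. arXiv:2404.13647.
- J. Peng, W. Li, S. Vlaski and Q. Ling. Topology-independent robustness of the weighted mean under label poisoning attacks in heterogeneous decentralized learning. arXiv:2601.02682, 2026.
- M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. ITCS, 2018.
- M. Roberts, P. Mani, S. Garg and Z. Lipton. Unsupervised learning under latent label shift. NeurIPS, 2022.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.
- S. Zawad et al. Curse or redemption? How data heterogeneity affects the robustness of federated learning. arXiv:2102.00655, 2021.
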